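\documentclass[a4paper,10pt,preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,lmodern}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\vec}{\mathbf}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{Discrete-time port-Hamiltonian systems with quadratic energy:\\
A short characterization of the collocation methods with exact energy balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Kotyczka and Lef\`evre: among collocation
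methods, the Gauss-Legendre methods, and no others, satisfy an exact discrete
energy balance for all lossless port-Hamiltonian systems with quadratic energy.
The error of the balance is the integral of a polynomial that vanishes in the
collocation points. For a scalar integrator with suitable inputs, exactness
becomes the orthogonality relation that defines the Legendre polynomials. The
proof needs neither quadrature theory nor conditions on Runge-Kutta coefficients.
We also verify the underlying discrete-time Dirac structure and rule out
discontinuous collocation. For linear mechanical systems with smooth inputs, we
extend the known order estimate for the energy balance of the Lobatto IIIA/IIIB
pair from three stages to any number $s\ge2$ of stages.
\end{abstract}

\begin{keyword}
Port-Hamiltonian systems, discrete energy balance, collocation, Legendre
polynomials, Dirac structures.
\end{keyword}
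\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A \emph{geometric} integrator is designed to inherit a structural property of the
differential equation to which it is applied \cite{hlw}. A classical instance is
the conservation of quadratic invariants by Gauss-Legendre collocation.

For a \emph{port-Hamiltonian} (PH) system \cite{schaft}, the property of interest
is a balance: the stored energy changes by the amount that enters through the
ports. Kotyczka and Lef\`evre \cite{kl} used collocation to define discrete-time
PH systems, including a discrete output and a discrete supplied energy. Their
central statement on this class is that, for quadratic energies, only the
Gauss-Legendre methods reproduce the balance \emph{exactly}
(\cite{kl}, Theorem~3).\footnote{Numbers refer to the arXiv version of November
2018.}

The proof in \cite{kl} expands the stored and the supplied energy in the stage
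variables and compares coefficients. This leads to Cooper's condition
$b_ia_{ij}+b_ja_{ji}=b_ib_j$ on the Runge-Kutta (RK) coefficients \cite{cooper}.
That this condition singles out the Gauss methods among collocation methods is a
separate theorem, see Hairer and Leone \cite{hl}, which is quoted from \cite{hlw}.
The shortest proof of \emph{sufficiency} known to us is due to Mehrmann and
Morandin \cite{mm}, Section~3.3, who apply Gaussian quadrature to the derivative
of the energy along the collocation polynomial. They recall that no other
$s$-point rule is exact up to degree $2s-1$, but do not show that an exact balance
requires this degree. Exact balances for non-quadratic energies are obtained with
other schemes, see \cite{ch}, \cite{gkt}.

We obtain \emph{both} directions from one polynomial, the \emph{power residual}
(Theorem~\ref{thm:main}). The only tools are polynomial division and the defining
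orthogonality of the Legendre polynomials. The coefficient comparison, Cooper's
condition, the classification of its solutions and Gaussian quadrature all drop
out. The main proof is contained in Section~\ref{subsec:gauss} and depends on no
other result of this paper. As in Definition~1 of \cite{kl}, the competing schemes
are the collocation methods with arbitrary nodes. We treat discontinuous
collocation as well. Some restriction of this kind is needed, because the
statement is false for arbitrary RK schemes (Section~\ref{subsec:radau}).

Section~\ref{sec:ph} fixes the class of systems. Section~\ref{sec:discrete}
recalls their discretization and gives direct proofs of Theorems~1 and~2 of
\cite{kl}. Section~\ref{sec:errors} contains the main proof, followed by an energy
estimate for all Lobatto IIIA/IIIB pairs on linear mechanical systems, which is
proved in \cite{kl}, Theorem~4, for three stages. Section~\ref{sec:examples} works
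out two examples, and Section~\ref{sec:conclusions} concludes.

Several ingredients are borrowed. Integrating the derivative of a quadratic form
along the collocation polynomial goes back to Wanner \cite{wanner}, see also
\cite{hlw}, Section~IV.2.1. Division by the node polynomial is Jacobi's classical
approach to Gaussian quadrature. Our sufficiency argument merges the two and is a
rearrangement of the one in \cite{mm}. A special test system is used in \cite{ch},
Proposition~III.6, to show that no RK method has an exact balance for general
energies. What we add is the converse read off from the same residual, and the
analysis of the Lobatto pairs for every number of stages.

\section{Finite-dimensional PH systems}
\label{sec:ph}

The systems under study are lossless and have the form
\begin{equation}
\label{eq:ph}
  \dot{\vec x}=\vec J(\vec x)\nabla H(\vec x)+\vec G(\vec x)\vec u,
  \qquad
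  \vec y=\vec G^T(\vec x)\nabla H(\vec x),
\end{equation}
where $\vec x\in\IR^n$, $\vec u,\vec y\in\IR^m$ and
$\vec J(\vec x)=-\vec J^T(\vec x)$. Their solutions obey
$\dot H=\vec y^T\vec u$. The energy is called \emph{quadratic} if
\begin{equation}
\label{eq:quadratic}
  H(\vec x)=\tfrac12\vec x^T\vec Q\vec x,\qquad \vec Q=\vec Q^T>0 .
\end{equation}
The matrices $\vec J$ and $\vec G$ may depend on the state also in this case. The
simplest member of the class is the \emph{scalar integrator}
\begin{equation}
\label{eq:integrator}
  \dot x=u,\qquad y=x,\qquad H(x)=\tfrac12x^2 ,
\end{equation}
for which $J=0$ and $G=Q=1$.

A \emph{Dirac structure} is an $N$-dimensional subspace of $\IR^N\times\IR^N$ on
which the \emph{power}, i.\,e.\ the scalar product of the two components,
vanishes \cite{schaft}.

\section{Discrete-time PH systems based on collocation}
\label{sec:discrete}

The definitions in this section are those of \cite{kl}. All statements concern a
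single sampling interval $I^k=[t_0,t_0+h]$, and we write the index $k$ only on
stacked vectors, block matrices and energy increments.

\subsection{Collocation method}

Put $t=t_0+\tau h$. A prime denotes $d/d\tau$, and all integrals are taken over
$\tau\in[0,1]$. We write $\PP_r$ for the scalar or vector polynomials in $\tau$ of
degree at most $r$. Let $c_1,\ldots,c_s\in[0,1]$ be distinct nodes, with Lagrange
basis $\ell_1,\ldots,\ell_s\in\PP_{s-1}$ and \emph{node polynomial}
\begin{equation}
  \omega(\tau)=(\tau-c_1)\cdots(\tau-c_s).
\end{equation}
The \emph{flows} $\vec f_i$ and \emph{efforts} $\vec e_i$ that belong to stage
values $\vec x_1,\ldots,\vec x_s$ are
\begin{equation}
\label{eq:stages}
  -\vec f_i=\vec J_i\vec e_i+\vec G_i\vec u_i,\qquad
  \vec e_i=\nabla H(\vec x_i),
\end{equation}
where $\vec J_i=\vec J(\vec x_i)$, $\vec G_i=\vec G(\vec x_i)$ and
$\vec u_i=\vec u(t_0+c_ih)$. A \emph{collocation step} from $\vec x_0$ to
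$\vec x_{s+1}$ is a polynomial $\tilde{\vec x}\in\PP_s$ with
\begin{equation}
\label{eq:collocation}
  \tilde{\vec x}(0)=\vec x_0,\qquad
  \tilde{\vec x}(c_i)=\vec x_i,\qquad
  \tilde{\vec x}'(c_i)=-h\vec f_i,\qquad
  \tilde{\vec x}(1)=\vec x_{s+1}.
\end{equation}
We denote by $\tilde{\vec e},\tilde{\vec f},\tilde{\vec u},\tilde{\vec g}
\in\PP_{s-1}$ the polynomials that take the values $\vec e_i$, $\vec f_i$,
$\vec u_i$, $\vec G_i\vec u_i$ in the nodes $c_i$.

\subsection{Discrete-time Dirac structure}

Stack the stage quantities into vectors $\vec f^k,\vec e^k,\vec u^k$ and into
block-diagonal matrices $\vec J^k,\vec G^k$. Let
\begin{equation}
  \vec M=[m_{ij}]\otimes\vec I_n,\qquad m_{ij}=\int_0^1\ell_i\ell_j\,d\tau .
\end{equation}
The structure equation and the \emph{discrete output} are
\begin{equation}
\label{eq:dirac}
  -\vec f^k=\vec J^k\vec e^k+\vec G^k\vec u^k,\qquad
  \vec y^k=(\vec G^k)^T\vec M\vec e^k .
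\end{equation}

\begin{thm}[Discrete-time Dirac structure]
\label{thm:dirac}
For fixed $\vec J^k$ and $\vec G^k$, the pairs
$\big((\vec f^k,\vec y^k),(\vec M\vec e^k,\vec u^k)\big)$ that satisfy
\eqref{eq:dirac} form a Dirac structure if and only if
$m_{ij}(\vec J_i-\vec J_j)=\vec 0$ for all $i,j$. This is the case, in particular,
if \textup{(C1)} $m_{ij}=0$ for $i\ne j$, or if \textup{(C2)} all $\vec J_i$ are
equal.
\end{thm}

\begin{proof}
The Gram matrix of a basis is invertible. Hence $(\vec M\vec e^k,\vec u^k)$ is
free and determines $(\vec f^k,\vec y^k)$, so the subspace has the required
dimension $s(n+m)$. By skew-symmetry of the $\vec J_i$, the power is
\[
  (\vec M\vec e^k)^T\vec f^k+(\vec y^k)^T\vec u^k
  =-(\vec e^k)^T\vec M\vec J^k\vec e^k
  =\sum_{i<j}m_{ij}\,\vec e_i^T(\vec J_i-\vec J_j)\vec e_j .
\]
It vanishes under the stated condition. For the converse, let only two of the
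efforts be non-zero.
\end{proof}

\subsection{Supplied energy, stored energy and discrete energy balance}

Since $\vec M$ is the Gram matrix of the Lagrange basis, the energy supplied
through the discrete port is
\begin{equation}
\label{eq:supply}
  h(\vec y^k)^T\vec u^k=h(\vec e^k)^T\vec M\vec G^k\vec u^k
  =h\int_0^1\tilde{\vec e}^T\tilde{\vec g}\,d\tau .
\end{equation}
Under (C1) or (C2), Theorem~\ref{thm:dirac} shows that it agrees with
\begin{equation}
\label{eq:Htilde}
  \Delta\tilde H^k:=-h(\vec e^k)^T\vec M\vec f^k
  =-h\int_0^1\tilde{\vec e}^T\tilde{\vec f}\,d\tau .
\end{equation}
The stored energy changes by $\Delta\bar H^k:=H(\vec x_{s+1})-H(\vec x_0)$.

\begin{dfn}
A scheme has an \emph{exact energy balance} for a given system and step size if
\begin{equation}
\label{eq:exact}
  \Delta\bar H^k=h(\vec y^k)^T\vec u^k
\end{equation}
holds for every solution of its step equations, whatever the initial state and
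the input.
\end{dfn}

Let $\vec x(t)$ solve \eqref{eq:ph} with $\vec x(t_0)=\vec x_0$, and let
$\Delta H^k=H(\vec x(t_0+h))-H(\vec x_0)$. For a quadratic energy and a scheme
with local error $\mathcal O(h^{p+1})$,
\begin{equation}
\label{eq:stored}
  \Delta\bar H^k-\Delta H^k
  =\tfrac12\big(\vec x_{s+1}+\vec x(t_0+h)\big)^T\vec Q
   \big(\vec x_{s+1}-\vec x(t_0+h)\big)=\mathcal O(h^{p+1}).
\end{equation}
This is Theorem~2 of \cite{kl}.

\section{Characterization of exactness and analysis of energy errors}
\label{sec:errors}

\subsection{Gauss-Legendre collocation}
\label{subsec:gauss}

The \emph{Gauss-Legendre nodes} are the zeros of the shifted Legendre polynomial
of degree $s$. Up to a factor, this is the unique polynomial of degree $s$ that is
orthogonal to $\PP_{s-1}$ on $[0,1]$. Thus $c_1,\ldots,c_s$ are the Gauss-Legendre
nodes precisely when
\begin{equation}
\label{eq:legendre}
  \int_0^1\omega\,\varphi\,d\tau=0\qquad\text{for all }\varphi\in\PP_{s-1}.
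\end{equation}
For a collocation step and a quadratic energy, define the \emph{power residual}
\begin{equation}
\label{eq:residual}
  R:=\tilde{\vec x}^T\vec Q\tilde{\vec x}'-h\,\tilde{\vec e}^T\tilde{\vec g}
  \;\in\;\PP_{2s-1}.
\end{equation}
Its first term is the derivative of $H(\tilde{\vec x})$, so \eqref{eq:supply}
gives
\begin{equation}
\label{eq:defect}
  \Delta\bar H^k-h(\vec y^k)^T\vec u^k=\int_0^1R\,d\tau .
\end{equation}

\begin{thm}[Exact energy balance]
\label{thm:main}
For collocation with $s\ge1$ distinct nodes, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] The nodes are the Gauss-Legendre nodes.
\item[\textup{(ii)}] The energy balance is exact for every system \eqref{eq:ph}
with quadratic energy and every step size.
\item[\textup{(iii)}] The energy balance is exact for the scalar integrator
\eqref{eq:integrator} and one step size $h>0$.
\end{enumerate}
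\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). By \eqref{eq:stages} and \eqref{eq:collocation},
$R(c_i)=h\,\vec e_i^T\vec J_i\vec e_i=0$ in every node. Hence $R=\omega\varphi$
with $\varphi\in\PP_{s-1}$, and \eqref{eq:defect} vanishes by
\eqref{eq:legendre}.

(ii)$\Rightarrow$(iii) is a specialization.

(iii)$\Rightarrow$(i). Any monic polynomial $\tilde x$ of degree $s$ is a
collocation step of the integrator: take $x_0=\tilde x(0)$ and
$u(t_0+\tau h)=\tilde x'(\tau)/h$. Then $h\tilde g=\tilde x'$ and
$\tilde e=\tilde x-\omega$, because in each equation both sides lie in $\PP_{s-1}$
and agree in the nodes. Therefore
\[
  R=\tilde x\tilde x'-(\tilde x-\omega)\tilde x'=\omega\,\tilde x' .
\]
By \eqref{eq:defect}, exactness makes $\omega$ orthogonal to $\tilde x'$. The
derivatives of the monic polynomials $\tau^s+\tau^j$, $0\le j<s$, span
$\PP_{s-1}$, and \eqref{eq:legendre} follows.
\end{proof}

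\begin{rmk}
For $i\ne j$, the product $\ell_i\ell_j\in\PP_{2s-2}$ is divisible by $\omega$.
So the Gauss-Legendre nodes satisfy (C1). They therefore give a Dirac structure
and $\Delta\bar H^k=\Delta\tilde H^k$ for every system with quadratic energy.
\end{rmk}

\begin{rmk}
The proof assumes nothing about $\vec M$. The coefficient comparison in \cite{kl}
is carried out for diagonal $\vec M$, whereas (C2) also admits nodes for which
$\vec M$ is not diagonal. Theorem~\ref{thm:main} covers these nodes as well.
\end{rmk}

\subsection{Discontinuous collocation}

The classification quoted in \cite{kl} also includes \emph{discontinuous}
collocation methods (\cite{hlw}, Section~II.1.4). Such a method has $s\ge2$
distinct nodes with $c_1=0$, $c_s=1$, and two real parameters $b_1,b_s$. The stage
values are $\vec x_i=\vec z(c_i)$ with $\vec z\in\PP_{s-2}$. In terms of the
mismatch $\brho:=-h\tilde{\vec f}-\vec z'\in\PP_{s-1}$, the equations
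\eqref{eq:collocation} are replaced by
\begin{equation}
\label{eq:disc}
  \brho(c_i)=\vec 0\quad(1<i<s),\qquad
  \vec x_0=\vec z(0)-b_1\brho(0),\qquad
  \vec x_{s+1}=\vec z(1)+b_s\brho(1).
\end{equation}
We write $\omega_0=\prod_{1<i<s}(\tau-c_i)$, which is $1$ for $s=2$.

\begin{prop}
\label{prop:disc}
No discontinuous collocation method has an exact energy balance for the scalar
integrator.
\end{prop}

\begin{proof}
Any $z\in\PP_{s-2}$ and any multiple $\rho\in\PP_{s-1}$ of $\omega_0$ form a step,
with input $(z'+\rho)/h$ and with $x_0$ given by \eqref{eq:disc}. For $z=0$ no
energy is supplied, while
$2\Delta\bar H^k=b_s^2\rho(1)^2-b_1^2\rho(0)^2$ with arbitrary $\rho(0)$ and
$\rho(1)$. Exactness thus forces $b_1=b_s=0$. In that case, $z=\rho=\omega_0$
gives the error $\int zz'-\int z(z'+\rho)=-\int\omega_0^2\ne0$.
\end{proof}

If $b_1=b_s=0$ and $s\ge3$, one may instead delete the two end nodes, also from
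$\vec M$. What remains is ordinary collocation, to which Theorem~\ref{thm:main}
applies.

\subsection{Lobatto IIIA/IIIB pairs}

We turn to the linear mechanical system
\begin{equation}
\label{eq:mech}
  \dot{\vec q}=\vec P\vec p,\qquad
  \dot{\vec p}=-\vec Q\vec q+\vec G\vec u,\qquad
  H=\tfrac12\|\vec q\|_Q^2+\tfrac12\|\vec p\|_P^2 ,
\end{equation}
with constant matrices, $\vec Q$ and $\vec P$ symmetric positive definite, and
$\|\vec p\|_P^2=\vec p^T\vec P\vec p$, $\|\vec q\|_Q^2=\vec q^T\vec Q\vec q$.
Condition (C2) holds, so $\Delta\tilde H^k=h(\vec y^k)^T\vec u^k$.

In this subsection we use the following standard facts (\cite{hlw},
Sections~II.1.3, II.1.4 and II.2.2). The $s\ge2$ Lobatto nodes include $0$ and $1$
and are symmetric about $\frac12$. Their quadrature rule is exact on $\PP_{2s-3}$
and has the end weights $b_1=b_s=b:=\frac1{s(s-1)}$. The IIIA/IIIB pair is the
partitioned RK method that advances $\vec q$ by collocation and $\vec p$ by
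discontinuous collocation with these nodes and end weights. Its order is $2s-2$.

Let $\tilde{\vec q}$ and $\vec z$ be the two polynomials of a step, and let
$\brho$ be the mismatch of $\vec z$. The polynomials $\tilde{\vec q}'$ and
$h\vec P\vec z$ lie in $\PP_{s-1}$ and agree in the nodes, so they are equal. In
particular $\tilde{\vec q}\in\PP_{s-1}$, and the interpolated efforts are
$\vec Q\tilde{\vec q}$ and $\vec P\vec z$. The step therefore satisfies
\begin{equation}
\label{eq:lobatto}
  \tilde{\vec q}'=h\vec P\vec z,\qquad
  \vec z'+\brho=\vec w:=h(\vec G\tilde{\vec u}-\vec Q\tilde{\vec q}),\qquad
  \brho=\omega_0\cdot\big(\balpha+(\tau-\tfrac12)\bbeta\big)
\end{equation}
with two constant vectors $\balpha,\bbeta$.

\begin{thm}[Lobatto pairs]
\label{thm:lobatto}
Every step of the $s$-stage Lobatto pair, $s\ge2$, for the system \eqref{eq:mech}
satisfies
\begin{equation}
\label{eq:jump}
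  \Delta\bar H^k-\Delta\tilde H^k
  =\frac{b^2}{2}\Big(\|\brho(1)\|_P^2-\|\brho(0)\|_P^2\Big)
  =b^2\omega_0(1)^2\,\balpha^T\vec P\bbeta .
\end{equation}
For a fixed initial state and a smooth input, both
$\Delta\bar H^k-\Delta\tilde H^k$ and $\Delta\tilde H^k-\Delta H^k$ are
$\mathcal O(h^{2s-1})$, hence $o(h^{2s-2})$, as $h\to0$.
\end{thm}

\begin{proof}
The polynomial $\vec z^T\vec P\brho\in\PP_{2s-3}$ vanishes in the interior nodes.
Applying the Lobatto rule to it, we obtain from \eqref{eq:Htilde}
\begin{align*}
  \Delta\tilde H^k
  &=\int_0^1\tilde{\vec q}^T\vec Q\tilde{\vec q}'
     +\vec z^T\vec P(\vec z'+\brho)\,d\tau\\
  &=\tfrac12\Big[\|\tilde{\vec q}\|_Q^2+\|\vec z\|_P^2\Big]_0^1
     +b\,\vec z(0)^T\vec P\brho(0)+b\,\vec z(1)^T\vec P\brho(1).
\end{align*}
By \eqref{eq:disc},
\[
  \Delta\bar H^k=\tfrac12\Big[\|\tilde{\vec q}\|_Q^2\Big]_0^1
  +\tfrac12\|\vec z(1)+b\brho(1)\|_P^2-\tfrac12\|\vec z(0)-b\brho(0)\|_P^2 .
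\]
Subtraction gives the first equality in \eqref{eq:jump}. The second one follows
from $\omega_0(0)^2=\omega_0(1)^2$.

For the estimate, let $|\cdot|_j$ be the sum of the norms of the coefficients of
$\tau^j,\tau^{j+1},\ldots$ in a polynomial, and put
$N_j=|\tilde{\vec q}|_j+|\vec z|_j$. Below, $0\le j\le s-1$, and $C$ stands for
constants independent of small $h$. The stage values solve a linear system with
matrix $\vec I+\mathcal O(h)$ and bounded right-hand side, so $N_0\le C$.
Interpolation reproduces the Taylor polynomial of $\vec u(t_0+\tau h)$ of degree
$j-1$, so $|\tilde{\vec u}|_j\le Ch^j$. By \eqref{eq:lobatto}, $\vec z'$ is the
remainder of $\vec w$ on division by $\omega_0$. Taking this remainder is a fixed
linear map that does not raise degrees. Hence
\[
  |\vec z|_{j+1}\le|\vec z'|_j\le C|\vec w|_j\le Ch(N_j+h^j),\qquad
  |\tilde{\vec q}|_{j+1}\le|\tilde{\vec q}'|_j\le ChN_j .
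\]
By induction, $N_j=\mathcal O(h^j)$ and $|\vec w|_j=\mathcal O(h^{j+1})$. In the
quotient of the same division, $\bbeta$ is the coefficient of $\tau^{s-1}$ in
$\vec w$, and $\balpha$ is a fixed linear combination of the coefficients of
$\tau^{s-2}$ and $\tau^{s-1}$. Thus $\bbeta=\mathcal O(h^s)$ and
$\balpha=\mathcal O(h^{s-1})$, and \eqref{eq:jump} is $\mathcal O(h^{2s-1})$.
Adjoining time to the $\vec q$-component and using \eqref{eq:stored} with
$p=2s-2$ gives the same bound for $\Delta\tilde H^k-\Delta H^k$.
\end{proof}

The case $s=3$ is Theorem~4 of \cite{kl}. The case $s=4$ was observed there
numerically.

\section{Elementary examples}
\label{sec:examples}

\subsection{Two schemes with the Radau nodes}
\label{subsec:radau}

For $c_1=\frac13$ and $c_2=1$ one finds $m_{11}=\frac34$, $m_{22}=\frac14$ and
$m_{12}=0$, so (C1) holds. Consider the collocation step $\tilde x=\tau^2$ of the
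scalar integrator. It stores the energy $\frac12$ and is supplied with
$\frac34\cdot\frac19\cdot\frac23+\frac14\cdot1\cdot2=\frac59$. The difference is
$-\frac1{18}=\int_0^1\omega\tilde x'\,d\tau$, as the proof of
Theorem~\ref{thm:main} predicts. A Dirac structure alone therefore does not make
the balance exact.

Now keep these nodes, but replace \eqref{eq:collocation} by the RK step
$\vec x_i=\vec x_0-h\sum_ja_{ij}\vec f_j$,
$\vec x_{3}=\vec x_0-h\sum_jb_j\vec f_j$ with
\[
  [a_{ij}]=\bmat{3/8&-1/24\\ 7/8&1/8},\qquad b_1=\tfrac34,\quad b_2=\tfrac14 .
\]
This is the Radau IIB method of Sun \cite{sun}, which is not a Gauss-Legendre
method. For a quadratic energy, the usual expansion \cite{cooper} reads
\[
  \Delta\bar H^k=-h\sum_ib_i\vec e_i^T\vec f_i
  +\frac{h^2}2\sum_{i,j}(b_ib_j-b_ia_{ij}-b_ja_{ji})\,\vec f_i^T\vec Q\vec f_j .
\]
All coefficients in the second sum are zero. The first term equals
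$h(\vec y^k)^T\vec u^k$, because $b_i=m_{ii}$ and
$-\vec e_i^T\vec f_i=\vec e_i^T\vec G_i\vec u_i$. So the balance is exact. The
uniqueness in Theorem~3 of \cite{kl} thus refers to the collocation schemes of its
Definition~1 and does not extend to all RK methods.

\subsection{The undamped oscillator}

Take \eqref{eq:mech} with scalar $Q=P=1$, zero input and $s=2$, which is the
St\"ormer-Verlet scheme. Here $b=\frac12$, $\rho=-h\tilde q$ and
$\Delta\tilde H^k=0$. Formula \eqref{eq:jump} becomes
\[
  \Delta\bar H^k=\frac{h^2}8\big(\tilde q(1)^2-\tilde q(0)^2\big).
\]
This recovers the well-known discrete invariant $H-h^2q^2/8$. The right-hand side
is of exact order $h^3$ if $q_0p_0\ne0$, so the exponent in
Theorem~\ref{thm:lobatto} is attained for $s=2$.

\section{Conclusions}
\label{sec:conclusions}

For a lossless PH system with quadratic energy, the error in the energy balance
of a collocation step is the integral of the node polynomial against a polynomial
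of lower degree. The scalar integrator produces enough such polynomials to span
$\PP_{s-1}$. Exactness for all systems is therefore the same condition as the
orthogonality that defines the Gauss-Legendre nodes.

For Lobatto pairs on linear mechanical systems, the error is determined by the
two jumps of the momentum polynomial. With smooth inputs, it is consistent with
the order of the scheme for every number of stages. We have not treated Lobatto
pairs for nonlinear systems, where the interpolated efforts no longer have the
simple form used in \eqref{eq:lobatto}.

\end{document}
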